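# How fast can the viscosity vanish in a linearized scheme for weakly coupled eikonal systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiri, Czuprynski and Zikatanov approximate a weakly coupled system of eikonal equations by solving one linear convection-diffusion problem for each value $\varepsilon_n$ of a vanishing viscosity. We ask which sequences $\varepsilon_n$ make this iteration converge. We work before discretization in space, with continuous positive speeds and costs and a Dirichlet boundary common to all modes. If $1/\varepsilon_n$ increases with bounded increments, then in any dimension the iterates either converge uniformly to the viscosity solution or tend to infinity in norm. They converge from every initial guess if there is a single equation or if the increments are small. On an interval, for small switching rates and single-peaked initial guesses, the exact condition is $\sum\varepsilon_n\log(1/\varepsilon_n)=\infty$. When it fails, the iterates converge to a wrong limit for an open dense set of speeds, even when started from an exact viscous solution. In particular, the critical power law is $\varepsilon_n\sim 1/n$.

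## I. Introduction

A vehicle that may break down has to plan its route in all of its operating modes at once. In the model of Gee and Vladimirsky [1], the value functions solve a weakly coupled system of eikonal equations, of the kind studied in [3], [4]. Chiri, Czuprynski and Zikatanov [2] proved a comparison principle for this system and proposed a method for computing its solution. They add a viscosity $\varepsilon_n$, freeze the directions of motion at those of the previous iterate, solve the resulting linear system once, and pass to $\varepsilon_{n+1}$. This differs from the homotopy method of [5], where Newton's method is run at each viscosity. The sequence $\varepsilon_n$ is not specified in [2], and convergence is not discussed there.

In this paper we ask how fast $\varepsilon_n$ may tend to zero.

At fixed viscosity the iteration is Howard's policy iteration, a form of Newton's method [6]. Geometric convergence was proved for controlled diffusions in [7]. For smooth Hamiltonians, global geometric and local quadratic convergence were proved in [8], together with a conditional result for a smoothed variant at small viscosity. For semi-discrete approximations of deterministic problems, [9] and [10] track the dependence on the mesh size $h$. In particular, [10] shows that order $h^{-1}\log(1/h)$ steps suffice for discounted problems, without a matching lower bound. In these results the viscosity does not change along the iteration.

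The closest result we know with a changing parameter is due to Wang and Zhou [11]. They perform one linear solve for each value of an entropy regularization and obtain convergence for every sequence decreasing to zero. Their diffusion stays nondegenerate and their iterates are monotone, and neither property is available here. We also mention the numerical observation in [12] that a vanishing viscosity homotopy for Burgers' equation can retain a dependence on the initial condition.

For the scheme of [2] there is a speed limit. We assume that speeds and costs are continuous and positive and that the goal and the depots coincide.

- In any dimension, if $1/\varepsilon_n$ increases with bounded increments, every bounded sequence of iterates converges to the solution. We also give three sufficient conditions for boundedness (Theorem 1).
- On an interval, with small switching rates and single-peaked initial guesses, the scheme converges for all speeds if and only if $\sum\varepsilon_n\log(1/\varepsilon_n)=\infty$ (Theorem 2).

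The reason for the limit is that one linear solve moves a misplaced kink by at most $C\varepsilon_n\log(1/\varepsilon_n)$. The criterion resembles Hajek's condition on cooling schedules [13], although the mechanism is different.

The main difficulty in Theorem 1 is that lowering the viscosity may increase the cost of a policy. For $\varepsilon_n\sim1/n$, the obvious bound on this loss has the same order as the gain from improving the policy. We show that the loss is at most a fraction of the gain plus $o(\varepsilon_n)$. The argument adapts the Bernstein-type estimate of Evans' adjoint method [14], [15] to difference quotients of the iterates. The passage to the limit uses half-relaxed limits, as in [16].

Section II describes the model and the iteration. Section III proves Theorem 1 and Section IV proves Theorem 2. Geometric and power-law sequences are treated in Section V, and open questions are listed in Section VI.

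## II. The model

The value functions of [1], [2] satisfy
$$
f_1|\nabla u_1|+\phi_1(u_1-u_2)=K_1+\lambda R,\qquad
f_2|\nabla u_2|+\phi_2(u_2-u_1)=K_2+\phi_2R,
$$
with $u_1=0$ on the goal $G$ and $u_2=R+u_1$ on the depots $D$. Here $f_i$ are speeds, $K_i$ are running costs, $\lambda,\phi_i$ are breakdown rates and $R$ is the repair cost. As in the simulation in [2], we take $G=D$ and $R$ constant. Replacing $u_2$ by $u_2-R$ gives the case $m=2$, $F_1=K_1+(\lambda+\phi_1)R$, $F_2=K_2$ of
$$
f_i|\nabla u_i|+(\mathcal Du)_i=F_i\ \text{ in }\Omega,\qquad u_i=0\ \text{ on }\partial\Omega,\qquad i=1,\dots,m, \tag{1}
$$
where $(\mathcal Du)_i=\sum_{j\ne i}\phi_{ij}(u_i-u_j)$. The following assumptions hold throughout.

**(H1)** $\Omega=\mathbb T\setminus G$, where $\mathbb T$ is a flat $d$-dimensional torus and $G$ is closed and nonempty. Every point of $\partial\Omega$ lies on the boundary of a ball of fixed radius $\ell$ contained in $G$.

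**(H2)** $f_i,F_i,\phi_{ij}\in C(\overline\Omega)$. For some $\kappa\in(0,1)$ we have $\kappa\le f_i,F_i\le1/\kappa$, $\phi_{ij}\ge0$ and $\sum_j\phi_{ij}\le1/\kappa$.

Assumption (H1) covers bounded Euclidean domains with a uniform exterior ball condition. By even reflection, it also covers a rectangular road with reflecting sides and a disc as goal. Assumption (H2) makes the Aubry set of [2] empty.

We identify sets and functions on $\mathbb T$ with their periodic lifts, and write $\Omega_\rho=\{\operatorname{dist}(\cdot,G)>\rho\}$. Operations and inequalities on $m$-vectors are componentwise, and a scalar stands for the vector with equal components. We set $\|v\|=\max_i\sup|v_i|$. Constants $c,C>0$ depend only on the data unless stated otherwise.

Viscosity solutions are defined as in [2]. If a bounded upper semicontinuous subsolution $v$ and a bounded lower semicontinuous supersolution $w$ satisfy $v\le0\le w$ on $\partial\Omega$, then $v\le w$. For $m=2$ this is contained in [2, Theorem 1], and the usual argument works for every $m$. Divide the $i$-th equation by $f_i$, take $\delta\in(0,1)$, and double the variables at a positive maximum of $\delta v_i-w_i$ over $i$ and $x$. The gradient terms cancel and the coupling has a favorable sign, which leaves the contradiction $0\le(\delta-1)F_i/f_i$. Thus (1) has at most one solution $u$. Its existence also follows from the proof of Theorem 1.

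A *policy* is a family $\beta=(\beta_1,\dots,\beta_m)$ of measurable vector fields with $|\beta_i|\le1$. For $0<\varepsilon\le1$ set
$$
(Lv)_i=-\varepsilon\Delta v_i+f_i\beta_i\cdot\nabla v_i+(\mathcal Dv)_i .
$$
This operator is cooperative and annihilates scalar constants. We use the standard linear theory [17, Chapter 9], [18]. The weak maximum principle holds, and for bounded $g$ the problem $Lv=g$, $v|_{\partial\Omega}=0$ has a unique solution $v=\mathcal Gg$, which lies in $W^{2,p}_{\rm loc}(\Omega)\cap C(\overline\Omega)$ for all $p<\infty$. The operator $\mathcal G$ preserves order.

**Definition 1** (the iteration of [2]). Given a policy $\beta^0$ and numbers $\varepsilon_n\in(0,1]$, let $u^n$, $n\ge1$, solve
$$
-\varepsilon_n\Delta u^n+f\beta^{n-1}\cdot\nabla u^n+\mathcal Du^n=F,\qquad u^n|_{\partial\Omega}=0, \tag{2}
$$
and set $\beta^n_i=\nabla u^n_i/|\nabla u^n_i|$. Where $\nabla u_i^n=0$, any measurable choice with $|\beta^n_i|\le1$ is allowed. The *warm start* takes $\beta^0$ from the unique solution of
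$$
-\varepsilon_1\Delta v+f|\nabla v|+\mathcal Dv=F,\qquad v|_{\partial\Omega}=0,
$$
so that $u^1=v$.

We will use the following barrier. For a ball $B_\ell(z)\subset G$, let $\vartheta_z(x)=1-(\ell/|x-z|)^d$. On $\overline\Omega$ we have $0\le\vartheta_z<1$ and $\Delta\vartheta_z\le0$. Hence there are $M_0\ge1$ and $c_0>0$ such that, for $M\ge M_0$,
$$
-\varepsilon\Delta(M\vartheta_z)+f_i|\nabla(M\vartheta_z)|\ge F_i+c_0M\quad\text{where }|x-z|\le\operatorname{diam}\mathbb T+1. \tag{3}
$$
If $v\ge0$ is continuous and periodic, then $v_i-M\vartheta_z$ and $v_i/(1+\vartheta_z)$ attain their maxima within distance $\operatorname{diam}\mathbb T$ of $z$. We always choose such maximum points. In particular, (3) and the maximum principle give $\|u^1\|\le M_0$ for the warm start.

## III. Slowly vanishing viscosity and convergence

**Theorem 1** (Convergence). *Assume (H1) and (H2). Let $\varepsilon_n\in(0,1]$ tend to zero and satisfy*
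$$
0\le\frac1{\varepsilon_{n+1}}-\frac1{\varepsilon_n}\le A\qquad(n\ge1). \tag{4}
$$
*Then, for any initial policy, either $u^n\to u$ uniformly on $\overline\Omega$ or $\|u^n\|\to\infty$. Convergence holds in each of the following cases:*

*(a) $m=1$;*

*(b) $A\le A_0$, where $A_0>0$ depends only on the data and on $\varepsilon_1$;*

*(c) $\|u^1\|\le M$ and $\varepsilon_1\le\bar\varepsilon$, where $\bar\varepsilon>0$ depends only on the data, $A$ and $M$.*

The initial policy is arbitrary in (a) and (b). Case (c) applies to the warm start with $M=M_0$.

Let $L_n$ and $\mathcal G_n$ be the operators with viscosity $\varepsilon_{n+1}$ and policy $\beta^n$, so that $u^{n+1}=\mathcal G_nF$. Define
$$
\gamma_n=1-\frac{\varepsilon_{n+1}}{\varepsilon_n},\qquad q^n=F-f|\nabla u^n|-\mathcal Du^n,\qquad r^n=-\varepsilon_n\Delta u^n-q^n .
$$
By (4), $0\le\gamma_n\le A\varepsilon_{n+1}$. By (2), $r^n=f(|\nabla u^n|-\beta^{n-1}\cdot\nabla u^n)\ge0$. Since $\beta^n\cdot\nabla u^n=|\nabla u^n|$,
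$$
L_nu^n=F+(1-\gamma_n)r^n-\gamma_nq^n. \tag{5}
$$
With $w^n=\mathcal G_nr^n\ge0$, this gives
$$
u^{n+1}=u^n-(1-\gamma_n)w^n+\gamma_n\mathcal G_nq^n. \tag{6}
$$
The term $w^n$ is the gain from improving the policy, and the last term is the possible loss from lowering the viscosity. We estimate them in Lemmas 3 and 4. The first two lemmas hold for every policy and every $\varepsilon\in(0,1]$.

**Lemma 1.** *For $N\ge0$ there is $C_N$, depending only on $N$ and the data, such that*
$$
\mathcal G\mathbf 1_{\Omega\setminus\Omega_{N\varepsilon}}\le C_N\varepsilon .
$$
*Moreover, $\mathcal GF\le C(1+\|\mathcal GF\|)\operatorname{dist}(\cdot,G)/\varepsilon$.*

*Proof.* Fix $x\in\Omega$, and let $B_\ell(z)\subset G$ touch $\partial\Omega$ at a point nearest to $x$. Put $t=|\cdot-z|-\ell$, so that $t(x)\le\operatorname{dist}(x,G)$. With $b=1+1/\kappa+(d-1)/\ell$, the function $V=1-e^{-bt/\varepsilon}$ satisfies $LV\ge\varepsilon^{-1}e^{-bt/\varepsilon}$. If $v=\mathcal Gg$ and $0\le g\le1$, comparison in $\Omega\cap\{t<(N+1)\varepsilon\}$ gives
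$$
v\le\Big(\varepsilon e^{b(N+1)}+\frac{\|v\|}{1-e^{-b(N+1)}}\Big)V
$$
on that set. Taking $N=0$ and $g=\kappa F$ proves the second claim where $\operatorname{dist}(x,G)<\varepsilon$. Elsewhere it is trivial.

For $g=\mathbf 1_{\Omega\setminus\Omega_{N\varepsilon}}$, the maximum principle lets us choose $x\notin\Omega_{N\varepsilon}$ at which $\|v\|$ is attained. There $V(x)\le1-e^{-bN}$, so $\|v\|$ appears on the right with a coefficient less than one and can be absorbed. ∎

Lemma 1 and interior gradient estimates show that $\nabla u^n$, $q^n$ and $r^n$ are bounded for each $n$, which justifies (6). Taking $N=\operatorname{diam}\mathbb T/\varepsilon_1$ also bounds $\|u^1\|$ in terms of $\varepsilon_1$ and the data, uniformly in $\beta^0$.

For $0<\rho\le2\varepsilon$ and $b\in\mathbb R$, define
$$
k_b(y)=\int_{|y|}^{\rho}\frac{e^{bs/\varepsilon}}{|S^{d-1}|\,s^{d-1}}\,ds\quad\text{for }|y|<\rho,
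$$
and $k_b=0$ elsewhere. If $\nu_\rho$ is the uniform probability measure on $\partial B_\rho$, then
$$
-\Delta k_b=\delta_0+\frac b\varepsilon|\nabla k_b|-e^{b\rho/\varepsilon}\nu_\rho . \tag{7}
$$
Also $e^{-2|b|}k_0\le k_b\le e^{2|b|}k_0$. We write $\mathcal Mg(x)$ for the mean of $g$ over $B_{2\varepsilon}(x)$.

**Lemma 2.** *Let $g\ge0$ be bounded and vanish outside $\Omega_\rho$. Then $\varepsilon^{-1}k_0*g\le C\mathcal Gg$. If $\rho=2\varepsilon$, then also $\mathcal G(\mathcal Mg)\le C\mathcal Gg$.*

*Proof.* Take $b=-1-3/\kappa$ and $v=\varepsilon^{-1}k_b*g$. This function is nonnegative and vanishes on $\partial\Omega$. Since $|\nabla k_b|$ decreases with the radius, $k_b\le\rho|\nabla k_b|\le2|\nabla k_b|$. From (7) and $\mathcal Dv\le v/\kappa$ we get $Lv\le g-\varepsilon^{-1}|\nabla k_b|*g$. Therefore
$$
v+\mathcal G\big(\varepsilon^{-1}|\nabla k_b|*g\big)\le\mathcal Gg .
$$
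Both terms on the left are nonnegative. If $\rho=2\varepsilon$, then $\varepsilon^{-1}|\nabla k_b|\ge c\varepsilon^{-d}$ on $B_{2\varepsilon}$. ∎

The next lemma is a local form of the familiar fact that policy iteration does at least as well as value iteration (compare [10], [11]).

**Lemma 3.** *Let $\gamma_n\le1/2$, $0<\sigma\le1$, $\rho=\sigma\varepsilon_{n+1}$, $x\in\Omega_{2\rho}$ and $a>0$. Suppose that a scalar $C^2$ function $\Psi$ satisfies, in $B=B_{\rho/2}(x)$,*
$$
u^n_i\le\Psi,\qquad-\varepsilon_n\Delta\Psi+f_i|\nabla\Psi|+\sum_{j\ne i}\phi_{ij}(\Psi-u^n_j)\ge F_i+a .
$$
*Then $u^n_i(x)-\frac12w^n_i(x)\le\Psi(x)-ca\sigma^2\varepsilon_{n+1}$.*

*Proof.* Write $\varepsilon=\varepsilon_{n+1}$, so that $\varepsilon\le\varepsilon_n\le2\varepsilon$. The function $y=\Psi-u^n_i\ge0$ satisfies
$$
-\varepsilon_n\Delta y+\kappa^{-1}(|\nabla y|+y)\ge a-r^n_i\quad\text{in }B.
$$
Let $v=\varepsilon_n^{-1}k_{1/\kappa}*(r^n_i\mathbf 1_B)$. A sphere of radius $\rho$ centered in $B$ misses $B$. Hence (7) gives $-\varepsilon_n\Delta v\ge r^n_i+\kappa^{-1}|\nabla v|$ in $B$, and so
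$$
-\varepsilon_n\Delta(y+v)+\kappa^{-1}\big(|\nabla(y+v)|+y+v\big)\ge a .
$$
For small $c$, the paraboloid $ca\varepsilon^{-1}(\rho^2/4-|\cdot-x|^2)$ satisfies the opposite inequality and vanishes on $\partial B$. Comparison gives $y(x)+v(x)\ge ca\sigma^2\varepsilon/4$. By Lemma 2, $v(x)\le Cw^n_i(x)$. Since $y(x)\ge0$, the claim follows with a smaller $c$. ∎

**Lemma 4.** *For all $\Lambda,\eta>0$ there are $C_*,\varepsilon_*>0$, depending also on the data, with the following property. If $|u^n_i-u^n_j|\le\Lambda$ for all $i,j$ and $\varepsilon_n+\gamma_n\le\varepsilon_*$, then*
$$
\mathcal G_nq^n\le C_*w^n+\eta(1+\mathcal G_n1).
$$

*Proof.* In this proof we drop the index $n$, so $u$ means $u^n$, and we write $\varepsilon=\varepsilon_{n+1}$. We assume $\gamma\le1/2$ and let constants depend on $\Lambda$. Let $\omega$ be the sum of $\varepsilon$, $\gamma$ and a common modulus of continuity of the coefficients evaluated at $\varepsilon$.

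Fix $i_0$ and $x_0$, and consider the positive linear functional $\mu(g)=(\mathcal Gg)_{i_0}(x_0)$. We may assume $\mu(q)>0$. Since $q\le C-\kappa|\nabla u|$, this implies $\mu(|\nabla u|)\le C\mu(1)$.

**Step 1: local gradient bounds.** Set $S_i(x)=1+\sup_{B_\varepsilon(x)}|\nabla u_i|$ on $\Omega_{4\varepsilon}$, and $S_i=0$ elsewhere. For $x\in\Omega_{4\varepsilon}$, let $U$ be $\varepsilon^{-1}u_i(x+\varepsilon\,\cdot)$ minus its mean over $B_2$. By (2), $-\Delta U+b\cdot\nabla U=g$ with $|b|,|g|\le C$. Interior estimates [17, Theorems 9.11 and 9.20] and the Poincaré inequality give
$$
\|\nabla U\|_{L^\infty(B_1)}\le C\big(1+\|\nabla U\|_{L^1(B_2)}\big).
$$
Thus $S\le C+C\mathcal M(|\nabla u|\mathbf 1_{\Omega_{2\varepsilon}})$, and Lemma 2 yields
$$
\mu(S)\le C\mu(1). \tag{8}
$$

**Step 2: oscillation of the gradient.** For $|h|<1$ and $x\in\Omega_{4\varepsilon}$, put $y=x+\varepsilon h$ and $v^h(x)=(u(y)-u(x))/\varepsilon$. Then $|v^h|\le S$ and $|\varepsilon\nabla v^h|\le2S$. The definition of the policy gives
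$$
\beta(x)\cdot\nabla u(y)\le|\nabla u(y)|=\beta(y)\cdot\nabla u(y).
$$
Hence $L[u(\cdot+\varepsilon h)](x)\le(Lu)(y)+C\omega S(x)$. We now use (5), the sign of $r(x)$, and $|q(x)|+|q(y)|\le CS(x)$ to get
$$
\varepsilon Lv^h(x)\le r(y)+C\omega S(x). \tag{9}
$$

Let $\psi(t)=t+\sqrt{1+t^2}$. Then $\psi>0$, $0<\psi'<2$ and $\psi''>0$. Write $\langle\cdot\rangle$ for the mean over $|h|<1$, and define
$$
\begin{aligned}
\Gamma^h_{ij}&=\psi(v^h_j)-\psi(v^h_i)-\psi'(v^h_i)(v^h_j-v^h_i)\ge0,\\
E_i&=\Big\langle\psi''(v^h_i)|\varepsilon\nabla v^h_i|^2+\varepsilon\sum_{j\ne i}\phi_{ij}\Gamma^h_{ij}\Big\rangle,\qquad Y=\varepsilon\langle\psi(v^h)\rangle .
\end{aligned}
$$
The chain rule and (9) give, on $\Omega_{4\varepsilon}$,
$$
LY=\langle\psi'(v^h)\,\varepsilon Lv^h\rangle-E\le C\mathcal M(r\mathbf 1_{\Omega_{2\varepsilon}})+C\omega S-E .
$$
Also $0\le Y\le C\varepsilon S$ and $|\nabla Y|\le CS$.

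For $N\ge10$, choose $\chi\in C_c^\infty(\Omega_{4\varepsilon})$ with $0\le\chi\le1$, $\chi=1$ on $\Omega_{N\varepsilon}$ and $\varepsilon|\nabla\chi|+\varepsilon^2|\Delta\chi|\le C/N$. Then $L(\chi Y)\le\chi LY+CS/N$. On the other hand, $\mu(L(\chi Y))=(\chi Y)_{i_0}(x_0)\ge0$. Lemma 2 and (8) now give
$$
\mu(\chi E)\le C\mu(r)+C(\omega+1/N)\mu(1). \tag{10}
$$

**Step 3: a pointwise bound for $q$.** Let $\zeta$ be a smooth probability density with compact support in $B_1$. Since $q\le-\varepsilon_n\Delta u$ and $\int\nabla\zeta=0$, integration by parts gives
$$
\int\zeta(h)q_i(x+\varepsilon h)\,dh\le\frac{\varepsilon_n}{\varepsilon}\int\nabla\zeta(h)\cdot\varepsilon\nabla v^h_i(x)\,dh\le C\langle|\varepsilon\nabla v^h_i|\rangle .
$$
By the definition of $q$,
$$
q_i(x)-q_i(y)\le C\omega S_i+C|\varepsilon\nabla v^h_i|+\varepsilon\sum_{j\ne i}\phi_{ij}(v^h_i-v^h_j).
$$
Consequently, on $\Omega_{4\varepsilon}$,
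$$
q_i\le C\omega S_i+C\Big\langle|\varepsilon\nabla v^h_i|+\varepsilon\sum_{j\ne i}\phi_{ij}(v^h_i-v^h_j)^+\Big\rangle. \tag{11}
$$

Fix $T\ge1$ and consider a point of $\Omega_{4\varepsilon}$ where $S_i\le T$. There $\psi'(v_i^h)$ and $\psi''(v_i^h)$ have positive lower bounds depending only on $T$. Since $\psi>0$,
$$
\Gamma^h_{ij}\ge\psi'(v^h_i)(v^h_i-v^h_j)-\psi(v^h_i),
$$
so $(v^h_i-v^h_j)^+\le C_T(1+\Gamma^h_{ij})$. No bound on $v_j^h$ is needed here. Young's inequality in (11) then gives $q_i\le1/T+C_T(\omega+E_i)$.

Where $S_i>T$ we simply use $q_i\le C\le CS_i/T$. Therefore, throughout $\Omega$,
$$
q\le C\mathbf 1_{\Omega\setminus\Omega_{N\varepsilon}}+CS/T+C_T(\omega+\chi E).
$$
Applying $\mu$ and using Lemma 1, (8) and (10), we obtain
$$
\mu(q)\le C_N\varepsilon+C_T\mu(r)+\big[C/T+C_T(\omega+1/N)\big]\mu(1).
$$
It remains to choose first $T$ large, then $N$ large, and finally $\varepsilon_*$ small. ∎

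*Proof of Theorem 1.* We say that step $n$ is *$\eta$-good* if $\gamma_n\le1/2$ and
$$
u^{n+1}\le u^n-\tfrac12w^n+\eta\,\varepsilon_{n+1}(1+u^{n+1}). \tag{12}
$$
Suppose that $|u^n_i-u^n_j|\le\Lambda$ for all $i,j$. We have $\gamma_n\le A\varepsilon_{n+1}$ and $\mathcal G_n1\le u^{n+1}/\kappa$. Hence (6) shows that step $n$ is $\eta$-good in either of two situations:

**(G1)** $\varepsilon_n$ is small in terms of $\Lambda$, $\eta$, $A$ and the data. This follows from Lemma 4.

**(G2)** $A\le\min\{1/2,\ \eta\kappa^2/(1+\Lambda)\}$. This follows from $q^n\le(1+\Lambda)/\kappa$.

**Step 1: boundedness.** Fix a barrier $\vartheta=\vartheta_z$ and put
$$
M_n=\max\Big\{M_0,\ \max_{i,x}\frac{u^n_i(x)}{1+\vartheta(x)}\Big\}.
$$
Then $\|u^n\|\le2M_n$. We claim that there is $\eta_0>0$, depending only on the data, such that $M_{n+1}\le M_n$ whenever step $n$ is $\eta_0$-good.

Suppose that $M:=M_{n+1}>M_n$. Set $\Psi=M(1+\vartheta)$, and choose $i,x$ with $u^{n+1}_i(x)=\Psi(x)\ge M$. By Lemma 1, $x\in\Omega_{2\sigma_0\varepsilon_{n+1}}$ for some $\sigma_0\in(0,1]$ depending only on the data. All components of $u^n$ lie below $\Psi$. By (3), Lemma 3 applies with $a=c_0M$. Together with (12) it gives
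$$
0\le-c\sigma_0^2M\varepsilon_{n+1}+3\eta_0M\varepsilon_{n+1},
$$
which is false for small $\eta_0$. This proves the claim.

Since $u^n\ge0$, we have $|u^n_i-u^n_j|\le2M_n$. Suppose that $\|u^{n_0}\|\le M$, and let $\Lambda=2\max\{M_0,M\}$. If (G1) or (G2) holds at $n_0$ with this $\Lambda$ and $\eta=\eta_0$, induction shows that $M_n$ is nonincreasing for $n\ge n_0$.

Using (G1), we get boundedness in case (c) and whenever $\liminf\|u^n\|<\infty$. Using (G2) and the bound on $\|u^1\|$ noted after Lemma 1, we get it in case (b). In case (a) the condition involving $\Lambda$ is empty, so all late steps are $\eta_0$-good by (G1).

It remains to prove that a bounded sequence of iterates converges. For such a sequence, (G1) gives
$$
u^{n+1}\le u^n-\tfrac12w^n+o(\varepsilon_{n+1})\quad\text{uniformly}. \tag{13}
$$
Moreover, (4) implies $\sum\varepsilon_n=\infty$. Let $\overline u(x)$ and $\underline u(x)$ be the upper and lower limits of $u^n(y)$ as $n\to\infty$ and $y\to x$.

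**Step 2: boundary values.** Let $B_\ell(z)\subset G$ touch $\partial\Omega$ at $x_0$, and put $s_n=\max_{i,x}(u^n_i-M_0\vartheta_z)$. Fix $\sigma\in(0,1]$. If $s_{n+1}$ is attained outside $\Omega_{2\sigma\varepsilon_{n+1}}$, Lemma 1 gives $s_{n+1}\le C'\sigma$, with $C'$ independent of $n$ and $\sigma$. Otherwise we apply Lemma 3 with $\Psi=M_0\vartheta_z+s_n$, followed by (13). For large $n$ we obtain
$$
s_{n+1}\le\max\{C'\sigma,\ s_n-c\sigma^2\varepsilon_{n+1}\}.
$$
Hence $\limsup s_n\le C'\sigma$. Since $\sigma$ is arbitrary and $\vartheta_z(x_0)=0$, we conclude that $\overline u(x_0)=0$.

**Step 3: $\overline u$ is a subsolution.** Let $\varphi\in C^2$, and let $\overline u_i-\varphi$ have a strict local maximum equal to $0$ at $x_0\in\Omega$. Suppose that
$$
f_i|\nabla\varphi|+(\mathcal D\overline u)_i-F_i=2a>0\quad\text{at }x_0 .
$$
We can choose $\delta>0$ and then $\tau>0$ so that, for large $n$,
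$$
-\varepsilon_n\Delta\varphi+f_i|\nabla\varphi|+\sum_{j\ne i}\phi_{ij}(\varphi-\tau-u^n_j)\ge F_i+a\quad\text{in }B_{2\delta}(x_0),
$$
and $u^n_i-\varphi\le-\tau$ on $\overline B_{2\delta}(x_0)\setminus B_\delta(x_0)$.

Now let $s_n$ be the larger of $-\tau$ and the maximum of $u^n_i-\varphi$ on $\overline B_{2\delta}(x_0)$. Apply Lemma 3 at the points of $B_\delta(x_0)$, with $\Psi=\varphi+s_n$ and $\sigma=1$. By (13), for large $n$,
$$
s_{n+1}\le\max\{-\tau,\ s_n-ca\,\varepsilon_{n+1}\}.
$$
Thus $s_n=-\tau$ eventually, which contradicts $\overline u_i(x_0)=\varphi(x_0)$.

**Step 4: conclusion.** The inequality $r^n\ge0$ says that
$$
-\varepsilon_n\Delta u^n+f|\nabla u^n|+\mathcal Du^n\ge F\quad\text{a.e.}
$$
For $W^{2,p}_{\rm loc}$ functions with $p>d$, such an inequality also holds in the viscosity sense [19]. By stability, $\underline u\ge0$ is a supersolution of (1). Comparison gives $\overline u\le\underline u$. The two limits therefore coincide and solve (1), and the convergence is uniform. ∎

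## IV. The exact threshold on an interval

Let $\Omega=(0,1)$. We call a policy *single-peaked* if $\beta_i(x)=\operatorname{sign}(a_i-x)$ for some $a\in[0,1]^m$. Let $\mathcal F$ be the set of $f\in C([0,1])^m$ with $\kappa<f_i<1/\kappa$, equipped with the uniform norm.

**Theorem 2** (Exact threshold). *There is $\phi_*>0$, depending only on $\kappa$, with the following property. Assume (H2) and $\sum_j\phi_{ij}\le\phi_*$. Let $\varepsilon_n\in(0,1/2]$ be any sequence tending to zero. Use either a fixed single-peaked initial policy or the warm start.*

*(i) If $\sum\varepsilon_n\log(1/\varepsilon_n)=\infty$, then $u^n\to u$ uniformly.*

*(ii) If $\sum\varepsilon_n\log(1/\varepsilon_n)<\infty$, then $u^n$ converges in $L^1$. For fixed $F$ and $\phi_{ij}$, the speeds $f$ for which the limit differs from $u$ form an open dense subset of $\mathcal F$.*

In particular, the set in (ii) contains polynomials. In this section, constants and the relation $\asymp$ depend only on $\kappa$.

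We first solve the scalar problem
$$
-\varepsilon v''+f\operatorname{sign}(a-x)\,v'=Q,\qquad v(0)=v(1)=0,
$$
where $0<\varepsilon\le1/2$. Put $\Phi(x)=|\int_a^xf|$ and
$$
\mathcal TQ(x)=\frac1\varepsilon\int_x^aQ(y)e^{(\Phi(y)-\Phi(x))/\varepsilon}dy,\qquad J=\int_0^1\mathcal TQ,\qquad Z=\int_0^1e^{-\Phi/\varepsilon}\asymp\varepsilon .
$$
The equation reads $(e^{\Phi/\varepsilon}v')'=-\varepsilon^{-1}Qe^{\Phi/\varepsilon}$. Since $\int_0^1v'=0$,
$$
v'=\mathcal TQ-\frac JZe^{-\Phi/\varepsilon}. \tag{14}
$$

**Lemma 5.** *We have $\|\mathcal TQ\|\le\|Q\|/\kappa$ and $\|\mathcal TQ\|_{L^1}\le C\|Q\|_{L^1}$. For fixed $f$ and fixed $Q\in L^1$,*
$$
\|\mathcal TQ-\operatorname{sign}(a-\cdot)Q/f\|_{L^1}\to0\quad\text{as }\varepsilon\to0,\text{ uniformly in }a. \tag{15}
$$
*If $\kappa/2\le Q\le2/\kappa$, then $\operatorname{sign}v'=\operatorname{sign}(a'-\cdot)$ for some $a'\in(0,1)$, and*
$$
\operatorname{sign}(a-a')=\operatorname{sign}J,\qquad|a'-a|\asymp\varepsilon\log(1+|J|/\varepsilon). \tag{16}
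$$

*Proof.* Up to the factor $\operatorname{sign}(a-x)$, the number $\mathcal TQ(x)$ is the integral of $Q/f$ against a positive measure of mass $1-e^{-\Phi(x)/\varepsilon}$. Its density is at most $(\kappa\varepsilon)^{-1}e^{-\kappa|x-y|/\varepsilon}$. This gives both bounds, and it gives (15) for continuous $Q$. The general case of (15) follows by density.

If $Q>0$, then $e^{\Phi/\varepsilon}v'$ is strictly decreasing. Its unique zero $a'$ satisfies
$$
\frac1\varepsilon\int_{a'}^aQe^{\Phi/\varepsilon}=\frac JZ. \tag{17}
$$
Hence $e^{\Phi(a')/\varepsilon}-1\asymp|J|/\varepsilon$. Since $\Phi(a')\asymp|a'-a|$, (16) follows. ∎

*Proof of Theorem 2.* Take $\phi_*\le\kappa^3/16$ and put $Q^n=F-\mathcal Du^n$. If $\beta^{n-1}$ is single-peaked, (14) gives
$$
\|u^n_i\|\le\|(u^n_i)'\|_{L^1}\le\frac2\kappa\Big(\frac1\kappa+2\phi_*\|u^n\|\Big).
$$
Thus $\|u^n\|\le4/\kappa^2$ and $\kappa/2\le Q^n\le2/\kappa$. By Lemma 5, $\beta^n$ is single-peaked too.

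The viscous solution used in the warm start lies below the solution of the linear problem for any policy, by the maximum principle. It therefore obeys the same bounds. An integrating factor, as in Lemma 5, shows that its policy is single-peaked.

In both cases we get a sequence of peaks $a^n\in[0,1]^m$. With $h_n=\varepsilon_n\log(1/\varepsilon_n)$, (16) gives
$$
|a^n_i-a^{n-1}_i|\le Ch_n. \tag{18}
$$

Comparison with $\kappa^{-2}x$ shows that $0\le u\le\kappa^{-2}$. Hence $Q=F-\mathcal Du$ also lies between $\kappa/2$ and $2/\kappa$, and
$$
u_i(x)=\min\Big\{\int_0^x\frac{(F-\mathcal Du)_i}{f_i},\ \int_x^1\frac{(F-\mathcal Du)_i}{f_i}\Big\}. \tag{19}
$$
The right side is a contraction in $L^\infty$, so (19) characterizes $u$. Let $a^*_i\in(0,1)$ be the unique maximum point of $u_i$. Then $u_i'=\operatorname{sign}(a_i^*-\cdot)Q_i/f_i$.

**Case 1: $\sum h_n=\infty$.** Put $p_n=\max_i|a^n_i-a^*_i|$ and $e_n=\|u^n-u\|$. Let $\mathcal T^n_i$ and $J^n_i$ be the quantities in (14) for $u^n_i$. By Lemma 5,
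$$
\big\|\mathcal T^n_iQ^n_i-\operatorname{sign}(a^{n-1}_i-\cdot)Q_i/f_i\big\|_{L^1}\le C\phi_*e_n+o(1).
$$
Integrating, we find
$$
\Big|J^n_i-2\int_{a^*_i}^{a^{n-1}_i}\frac{Q_i}{f_i}\Big|\le C\phi_*e_n+o(1). \tag{20}
$$
These estimates and (14) give $e_n\le C(p_{n-1}+\phi_*e_n)+o(1)$. For small $\phi_*$ it follows that
$$
e_n\le Cp_{n-1}+o(1). \tag{21}
$$

Fix $\tau>0$, and let $n$ be large with $p_{n-1}\ge\tau$. Consider an index with $|a^{n-1}_i-a^*_i|\ge p_{n-1}/2$. If $\phi_*$ is small in terms of $\kappa$, then (20) and (21) show that $J^n_i$ has the sign of $a^{n-1}_i-a^*_i$ and that $|J^n_i|\ge c\tau$. By (16), this peak moves toward $a_i^*$ by an amount between $ch_n$ and $Ch_n$. Every other peak remains within $p_{n-1}/2+Ch_n$ of its target.

Using (18) when $p_{n-1}<\tau$, we conclude that for all large $n$
$$
p_n\le\max\{2\tau,\ p_{n-1}-ch_n\}.
$$
Hence $\limsup p_n\le2\tau$. As $\tau$ is arbitrary, (21) proves (i).

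**Case 2: $\sum h_n<\infty$.** By (18), $a^n$ converges to some $a^\infty=a^\infty(f)$, uniformly in $f\in\mathcal F$.

The iterates are bounded in $W^{1,1}$ and hence precompact in $L^1$. The last term in (14) concentrates at $a^\infty_i$. By Lemma 5, every limit point $v$ therefore satisfies
$$
v_i(x)=\int_0^x\frac{(F-\mathcal Dv)_i}{f_i}\ \ (x<a^\infty_i),\qquad v_i(x)=\int_x^1\frac{(F-\mathcal Dv)_i}{f_i}\ \ (x>a^\infty_i).
$$
By contraction, this system has only one bounded solution, so $u^n\to v$ in $L^1$. The integrands are positive, and so $v=u$ if and only if $a^\infty=a^*$. We must show that
$$
\mathcal N=\{f\in\mathcal F:\ a^\infty(f)=a^*(f)\}
$$
is closed and has empty interior. We use two continuity properties for sequences in $\mathcal F$ with limits in $\mathcal F$. The symbol $\rightharpoonup$ denotes weak-* convergence in $L^\infty$.

First, *$f^k\rightharpoonup f$ implies $a^\infty(f^k)\to a^\infty(f)$.* Fix $n$ and assume that $a^{n-1}(f^k)\to a^{n-1}(f)$. By (14) and (2), the functions $u^n(f^k)$ are bounded in $W^{2,\infty}$. Every $C^1$ limit point solves the linear problem for $u^n(f)$, and so equals $u^n(f)$. Since the maximum points are unique, $a^n(f^k)\to a^n(f)$. For the warm start, the same argument applied to the nonlinear viscous problem begins the induction. The uniform convergence $a^n\to a^\infty$ now gives the assertion.

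Second, *$1/f^k\rightharpoonup1/\hat f$ implies $a^*(f^k)\to a^*(\hat f)$.* Indeed, the solutions are equi-Lipschitz, and we can pass to the limit in (19).

Both properties apply to uniformly convergent sequences, so $\mathcal N$ is closed.

Now let $f\in\mathcal N$. Choose a small continuous function $\zeta\ge0$, not identically zero and supported in $(0,a^*_1(f))$. Leave the other speeds unchanged and put
$$
f^k_1=f_1(1+\zeta\sin kx),\qquad\hat f_1=f_1\sqrt{1-\zeta^2}.
$$
Then $f^k\rightharpoonup f$ and $1/f^k\rightharpoonup1/\hat f$. Hence $a^\infty(f^k)\to a^*(f)$, whereas $a^*(f^k)\to a^*(\hat f)$.

These two limits are different. Otherwise $e=u(\hat f)-u(f)$ would satisfy
$$
e_i'=\operatorname{sign}(a^*_i-x)\Big[Q_i\Big(\frac1{\hat f_i}-\frac1{f_i}\Big)-\frac{(\mathcal De)_i}{\hat f_i}\Big].
$$
Let $s=\int_0^1Q_1(1/\hat f_1-1/f_1)>0$. We would get $\|e\|\le s+2\phi_*\|e\|/\kappa$, so $\|e\|\le2s$, and then
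$$
0=\int_0^1e_1'\ge s-4\phi_*s/\kappa>0 .
$$
This is a contradiction. Therefore $f^k\notin\mathcal N$ for large $k$. Since $\|f^k-f\|\le\|\zeta\|/\kappa$ can be made arbitrarily small, $\mathcal N$ has empty interior. ∎

## V. Examples

**Example 1** (halving the viscosity). Take $\Omega=(0,1)$, $m=2$, $f_i=F_i=1$ and arbitrary switching rates. The solution is $u_1=u_2=\min\{x,1-x\}$. Start with both peaks at $3/4$, and let $\varepsilon_n=2^{1-n}/100$.

The two components of each iterate coincide, so $Q^n=1$. Since $|J|\le1$ and $Z\ge\varepsilon_n/2$, (17) gives
$$
|a^n-a^{n-1}|\le\varepsilon_n\log(1+2/\varepsilon_n).
$$
The total displacement of the peak is at most $(\log402)/50<0.12$, so $a^\infty>0.63$. By (14), the iterates converge to $x$ on the left of $a^\infty$ and to $1-x$ on its right. The limit has a jump larger than $0.26$, while the maximum of the true solution is $0.5$.

The same bound shows that, at a small fixed viscosity $\varepsilon$, at least $c/(\varepsilon\log(1/\varepsilon))$ steps are needed to bring the peak within $1/8$ of its correct position.

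**Example 2** (power laws). Fix $\varepsilon_1\in(0,1/2]$ and $\alpha>0$, and let
$$
\varepsilon_n=\varepsilon_1\big(1+\delta(n-1)\big)^{-\alpha},\qquad\delta>0 .
$$
If $\alpha\le1$, then (4) holds with $A=\delta/\varepsilon_1$. By Theorem 1, for each problem satisfying (H1) and (H2), the scheme converges from every initial policy once $\delta$ is small enough. For a single equation, every $\delta$ is allowed.

If $\alpha>1$, the series in Theorem 2 converges. By Baire's theorem, there is one problem on $(0,1)$ for which the warm-started scheme has a wrong limit for every rational $\delta>0$. Taking the product with a $(d-1)$-dimensional torus gives such a problem in any dimension. The exponent $\alpha=1$ is therefore sharp for every $d$ and $m$.

## VI. Conclusions and future work

One linear solve per viscosity can be enough to compute the solution of a weakly coupled eikonal system, but the sequence of viscosities must be chosen with care. Under (H1) and (H2), a sequence of order $1/n$ with a sufficiently slow start converges from every initial policy. No faster power law and no geometric sequence works for all continuous data, even with a warm start. This does not prevent a faster sequence from working on a particular problem.

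Two questions about the iteration remain open. For $m\ge2$, we have not excluded $\|u^n\|\to\infty$ outside cases (b) and (c) of Theorem 1, although we know no example of it. We also do not know whether the series criterion of Theorem 2 extends, for regular sequences, to higher dimensions or large switching rates.

Further directions include depots distinct from the goal, point goals, and a nonempty Aubry set. It would also be useful to carry the analysis over to the streamline diffusion discretization of [2], where the mesh introduces a second length scale.

## References

[1] M. Gee and A. Vladimirsky, "Optimal path-planning with random breakdowns," *IEEE Control Syst. Lett.*, vol. 6, pp. 1658–1663, 2021.

[2] M. T. Chiri, K. D. Czuprynski, and L. T. Zikatanov, "Weakly coupled systems of eikonal equations in path-planning problems," arXiv:2310.02966.

[3] H. Engler and S. M. Lenhart, "Viscosity solutions for weakly coupled systems of Hamilton–Jacobi equations," *Proc. London Math. Soc.*, vol. 63, pp. 212–240, 1991.

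[4] F. Camilli, O. Ley, P. Loreti, and V. D. Nguyen, "Large time behavior of weakly coupled systems of first-order Hamilton–Jacobi equations," *NoDEA*, vol. 19, pp. 719–749, 2012.

[5] Y. Yang, W. Hao, and Y.-T. Zhang, "A continuous finite element method with homotopy vanishing viscosity for solving the static eikonal equation," *Commun. Comput. Phys.*, vol. 31, pp. 1402–1433, 2022.

[6] M. L. Puterman and S. L. Brumelle, "On the convergence of policy iteration in stationary dynamic programming," *Math. Oper. Res.*, vol. 4, pp. 60–69, 1979.

[7] B. Kerimkulov, D. Šiška, and Ł. Szpruch, "Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions," arXiv:1812.07846.

[8] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang, "Newton's method and policy iterations for viscous Hamilton–Jacobi equations," arXiv:2611.15678.

[9] W. Tang, H. V. Tran, and Y. P. Zhang, "Policy iteration for the deterministic control problems – a viscosity approach," arXiv:2301.00419.

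[10] N. Cho and Y. Kim, "Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: a viscosity approach," arXiv:2604.10191.

[11] Z. Wang and Z. Zhou, "Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients," arXiv:2612.43583.

[12] W. Hao and Y. Yang, "Convergence of a homotopy finite element method for computing steady states of Burgers' equation," *ESAIM: M2AN*, vol. 53, pp. 1629–1644, 2019.

[13] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[14] L. C. Evans, "Adjoint and compensated compactness methods for Hamilton–Jacobi PDE," *Arch. Ration. Mech. Anal.*, vol. 197, pp. 1053–1088, 2010.

[15] F. Cagnetti, D. Gomes, and H. V. Tran, "Adjoint methods for obstacle problems and weakly coupled systems of PDE," *ESAIM: COCV*, vol. 19, pp. 754–779, 2013.

[16] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, pp. 271–283, 1991.

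[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[18] G. Sweers, "Strong positivity in $C(\overline\Omega)$ for elliptic systems," *Math. Z.*, vol. 209, pp. 251–271, 1992.

[19] P.-L. Lions, "A remark on Bony maximum principle," *Proc. Amer. Math. Soc.*, vol. 88, pp. 503–508, 1983.
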